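# Which density ratio losses rank the best? Exact limits for linear scorers

Claude

*Autonomous unpublished manuscript*

## Abstract

Menon & Ong (2016) suggested that density ratio losses suit ranking problems where only the head of the list matters, because these losses put heavy weight on large ratios. We determine how far this holds for population risk minimisation over affine scorers, with log-concave positives and with negatives that are log-concave or in Borell's heavy-tailed classes. We characterise the convex proper losses whose false positive rate at constant recall vanishes whenever that of the best halfspace does, and we find the exact recall that this halfspace must have. For log-concave negatives, a weight admits such a loss if and only if its integral grows at least logarithmically. Thus the KLIEP weight is on the boundary, while the logistic and $p$-classification weights fail under every convex link. Least squares importance fitting fails in its closed form, but succeeds once its quadratic term is rectified. The obstacle is not special to that closed form: on linearly separable log-concave classes, the best false positive rate that an affine scorer can guarantee from moments of degree at most $k$ is $\Theta(1/k)$.

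## 1. Ranking the best with density ratio losses

Let $P$ and $Q$ be the distributions of positive and negative instances. To *rank the best* is to place a good share of the positives above nearly all the negatives (Clémençon & Vayatis, 2007). The density ratio does this optimally, so any strictly proper loss suffices when scorers are unrestricted. For linear scorers, the choice of loss matters.

Menon & Ong (2016) attached to each proper loss a weight $w_{\mathrm{DR}}$ over values of the ratio. They observed that KL importance estimation (KLIEP; Sugiyama et al., 2008) and least squares importance fitting (LSIF; Kanamori et al., 2009) weight large ratios heavily. They proposed LSIF, which has a closed form, as a baseline for ranking the best, and left its closer study open. The idea has since been used in recommendation (Togashi et al., 2021). However, a weight describes how a loss aggregates errors. It does not by itself guarantee anything about a misspecified model.

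We ask for a modest guarantee. If some halfspace contains a fraction $\beta$ of the positives and almost no negatives, the fitted scorer should also retrieve a constant fraction of the positives and almost no negatives. For affine scorers, population risks and the distribution classes of §2.2, we prove the following.

- **Losses.** Theorem 3 characterises the convex losses with this property, and gives the least admissible $\beta$ for each. That value is never below $1-1/e$.
- **Weights.** Corollary 4 turns the characterisation into an integral test on $w_{\mathrm{DR}}$. The KLIEP and LSIF weights pass for log-concave negatives, and the weights of the usual classification losses fail. The link matters too: every loss in the experiments of Menon & Ong fails, although several are easy to repair (Table 1).
- **Closed forms.** LSIF uses two moments of the data. Theorem 6 shows that, on separable log-concave classes, moments of degree at most $k$ guarantee a false positive rate of order $1/k$ and no better. A convex program attains this order.

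Several ingredients are known. The link in our positive results comes from the variational form of an $f$-divergence (Nguyen et al., 2010), and was advocated for ratio estimation by Zellinger (2025). Its exponential case is log-linear KLIEP (Tsuboi et al., 2009), which is also the infinite-imbalance limit of logistic regression (Owen, 2007). Convex upper bounds on a tail probability are standard (Nemirovski & Shapiro, 2006). Some have been compared with halfspace masses for log-concave measures (Huang et al., 2019; Pafis, 2026).

Earlier negative results for convex surrogates concern the overall misclassification rate (Ben-David et al., 2012; Diakonikolas et al., 2020; Ji et al., 2022). Here one error rate stays constant while the other must vanish. Regret bounds for ranking with proper losses (Agarwal, 2014) compare with the Bayes scorer rather than with the best halfspace. Moment-based classifiers and polynomial losses appear in Lanckriet et al. (2002) and Huggins et al. (2017), and Chebyshev inequalities under log-concavity in Grechuk & Zabarankin (2026). We know of no earlier characterisation of the losses or weights that rank the best in this sense, and of no earlier tight bound in $k$.

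## 2. Background and notation

We write $v_+=\max(v,0)$ and $v_-=\max(-v,0)$. Every scorer is affine: $s(x)=\langle\theta,x\rangle+c$ on $\mathbb R^d$.

### 2.1. Convex losses and their weights

A *convex proper loss* is a pair of closed convex functions $\ell_1,\ell_{-1}\colon\mathbb R\to(-\infty,\infty]$ with the following property. On some open interval $V$, both are finite and differentiable, $\ell_1'<0<\ell_{-1}'$, and
$$\rho(v)=-\ell_{-1}'(v)/\ell_1'(v)$$
is an increasing bijection from $V$ onto $(0,\infty)$. The score $v$ then estimates the density ratio $\rho(v)$. This is the convex, differentiable case of a strictly proper composite loss (Buja et al., 2005; Reid & Williamson, 2010), with any convex extension outside $V$. A constraint such as $v\ge0$ is encoded by the value $+\infty$.

The risk is
$$\mathbb L(s)=\mathbb E_P[\ell_1(s)]+\mathbb E_Q[\ell_{-1}(s)].$$
Class weights may be absorbed into $\ell$. The best constant scorer is $v_1=\rho^{-1}(1)$. The *cumulative weight* is
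$$W(r)=\ell_1(v_1)-\ell_1(\rho^{-1}(r)).$$
For smooth losses, $W'$ is the weight $w_{\mathrm{DR}}$ of Menon & Ong (2016, Lemma 4).

When both partial losses are finite on $\mathbb R$, their limiting slopes are
$$a=-\ell_1'(+\infty),\qquad A=-\ell_1'(-\infty),\qquad b=\ell_{-1}'(-\infty),\qquad B=\ell_{-1}'(+\infty).$$
These may be infinite, and $A,B>0$. Since $\rho$ takes every positive value,
$$a>0\implies \sup_V\ell_{-1}'=\infty\implies B=\infty,\qquad\qquad b>0\implies A=\infty. \tag{1}$$

### 2.2. Log-concave and heavy-tailed classes

For $1<\nu<\infty$, let $\mathcal C_\nu$ consist of the pairs $(P,Q)$, in any dimension $d$, such that $P$ has a log-concave density and $Q$ has a density $q$ with $q^{-1/(\nu+d)}$ convex. Student's distribution with $\nu$ degrees of freedom is an example of such a $Q$. Let $\mathcal C_\infty$ consist of the pairs of log-concave densities. It is contained in every $\mathcal C_\nu$. First moments are finite in all these classes.

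We use two standard facts about a nonconstant affine function $z$.

- The function $t\mapsto Q(z\ge t)^{-1/\nu}$ is convex. Under a log-concave distribution, $z$ has a log-concave density, distribution function and tail (Borell, 1975).
- Grünbaum's inequality states that $P(z\ge\mathbb E_Pz)\ge1/e$ for log-concave $P$ (Lovász & Vempala, 2007, Lemma 5.4).

### 2.3. Ranking the best

Let $\mathrm{ROC}_s(\varepsilon)=\sup\{P(s\ge t):Q(s\ge t)\le\varepsilon\}$ be the recall of $s$ at false positive rate $\varepsilon$.

Fix $\beta\in(0,1)$ and $\nu\in(1,\infty]$. We call $\ell$ **$(\beta,\nu)$-top-consistent** if there is $\beta'>0$ such that, for every $\varepsilon\in(0,1)$, some $\alpha>0$ has the following property.

> Whenever $(P,Q)\in\mathcal C_\nu$ and some halfspace $H$ has $Q(H)\le\alpha$ and $P(H)\ge\beta$, every risk-minimising sequence of scorers eventually satisfies $\mathrm{ROC}_s(\varepsilon)\ge\beta'$.

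Sequences are used because the infimum need not be attained. All our counterexamples have actual minimisers. The requirement is weak: it allows any constant loss of recall, and any rate at which $\varepsilon$ tends to zero with $\alpha$.

## 3. Which losses rank the best?

We first prove two tail inequalities, one for each class. They lead to an exact characterisation.

### 3.1. Two tail inequalities

For $\kappa\ge1$, let $\gamma_\kappa\in(0,1/e]$ be the unique root of
$$\log(1/\gamma)=1+(\kappa-1)\gamma.$$
It decreases with $\kappa$, and $\gamma_1=1/e$.

**Lemma 1.** *If $Z$ has a log-concave density and $\Pr(Z<0)\le\gamma_\kappa$, then $\kappa\,\mathbb EZ_-\le\mathbb EZ_+$.*

*Proof.* Let $F$ be the distribution function and $\gamma=F(0)$. We may assume $\gamma>0$. A tangent to $\log F$ at zero gives $F(x)\le\gamma e^{hx}$ for some $h>0$. Hence
$$\mathbb EZ_-\le\frac\gamma h,\qquad \mathbb EZ_+\ge\int_0^\infty(1-\gamma e^{hx})_+\,dx=\frac{\log(1/\gamma)-1+\gamma}{h}.$$
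For $\gamma\le\gamma_\kappa$, the last numerator is at least $\kappa\gamma$. ∎

**Lemma 2.** *For every $\nu\in(1,\infty]$ and $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that, for $(P,Q)\in\mathcal C_\nu$, any scorer $s$, and any $t$ with $Q(s\ge t)\ge\varepsilon$,*
$$\mathbb E_Q(t-s)_+\le C_\varepsilon\,\mathbb E_Q(s-t)_+.$$

*Proof.* Since $\mathcal C_\infty\subset\mathcal C_2$, we may take $\nu$ finite. Put $p=Q(s\ge t)$ and $u=\mathbb E_Q(s-t)_+$. The claim is trivial if $p=1$, which covers constant $s$.

Otherwise, $G(x)=Q(s\le x)^{-1/\nu}$ is convex. Markov's inequality gives $Q(s>t+2u/p)\le p/2$, so
$$G(t)-G(t+2u/p)\ge(1-p)^{-1/\nu}-(1-p/2)^{-1/\nu}\ge p/(2\nu).$$
By convexity, $G(t-y)\ge1+yp^2/(4\nu u)$ for $y\ge0$. Therefore
$$\mathbb E_Q(t-s)_+=\int_0^\infty G(t-y)^{-\nu}\,dy\le\frac{4\nu}{(\nu-1)\varepsilon^2}\,u.\qquad∎$$

### 3.2. An exact characterisation

**Theorem 3.** *A convex proper loss is $(\beta,\nu)$-top-consistent if and only if all of the following hold.*

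- **(C1)** *$\ell_1$ is finite on $\mathbb R$, and its limiting slopes satisfy $0<a\le A<\infty$.*
- **(C2)** *$\ell_{-1}$ is finite and nondecreasing on $\mathbb R$.*
- **(C3)** *If $\nu<\infty$, then $\int_1^\infty\ell_{-1}(v)\,v^{-\nu-1}dv<\infty$. If $\nu=\infty$, then $\ell_{-1}(v)\le Ce^{Cv}$ for some $C$ and all $v\ge0$.*
- **(C4)** *$\beta\ge1-\gamma_{A/a}$.*

*When they hold, one may take $\beta'=1/e$, attained at the threshold $\mathbb E_Ps$.*

*Proof of sufficiency.* By (1), (C1) and (C2), we have $b=0$ and $B=\infty$. We show that a good halfspace makes the risk very negative, and that only good scorers have very negative risk.

*Step 1: the infimum of the risk tends to $-\infty$ as $\alpha\to0$, uniformly over the pairs in question.* Let $H=\{z\ge0\}$ have $Q(H)\le\alpha<1$ and $P(H)\ge\beta$. Rescale $z$ so that $Q(z\ge-1)=\sqrt\alpha$, and consider $s=\lambda(z+1)$ for fixed $\lambda>0$.

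The slopes of $\ell_1$ lie in $[-A,-a]$. So (C4) and Lemma 1 give
$$\mathbb E_P\ell_1(s)\le\ell_1(\lambda)+\lambda\,\mathbb E_P[Az_--az_+]\le\ell_1(0)-a\lambda.$$

Let $T(y)=Q(z+1\ge y)$. Then $T\le\sqrt\alpha$ on $[0,1]$, with $T(0)=\sqrt\alpha$ and $T(1)\le\alpha$. For $y\ge1$, extrapolating the convex function $T^{-1/\nu}$, or $-\log T$, from these two points yields
$$T(y)\le\big(\alpha^{-1/\nu}-\alpha^{-1/(2\nu)}\big)^{-\nu}y^{-\nu}\quad(\nu<\infty),\qquad\qquad T(y)\le\alpha^{y/2}\quad(\nu=\infty).$$
Condition (C3) is equivalent to $\int_1^\infty\ell_{-1}'(v)v^{-\nu}dv<\infty$, or respectively to an exponential bound on $\ell_{-1}'$. Thus, uniformly as $\alpha\to0$,
$$\mathbb E_Q\ell_{-1}(s)\le\ell_{-1}(0)+\int_0^\infty\lambda\,\ell_{-1}'(\lambda y)\,T(y)\,dy\le\ell_{-1}(0)+o(1).$$
Since $\lambda$ is arbitrary, the claim follows.

*Step 2: scorers with many false positives have risk bounded below.* Let $t=\mathbb E_Ps$, and suppose $Q(s\ge t)>\varepsilon$. Then $t_+\le\mathbb E_Qs_+/\varepsilon$. By Lemma 2,
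$$\mathbb E_Qs_-\le t_-+\mathbb E_Q(t-s)_+\le(1+C_\varepsilon)t_-+C_\varepsilon\,\mathbb E_Qs_+.$$
Choose $\delta=a/(1+C_\varepsilon)$ and $N=A/\varepsilon+\delta C_\varepsilon$. Because $b=0$ and $B=\infty$, there is a finite $K$ such that $\ell_{-1}(v)\ge Nv_+-\delta v_--K$ for all $v$. Jensen's inequality for $\ell_1$ now gives
$$\mathbb L(s)\ge\ell_1(0)-At_++at_-+N\,\mathbb E_Qs_+-\delta\,\mathbb E_Qs_--K\ge\ell_1(0)-K.$$
This bound depends only on $\ell$, $\nu$ and $\varepsilon$.

By Step 1, the infimum of the risk lies strictly below this bound once $\alpha$ is small. A minimising sequence therefore eventually has $Q(s\ge\mathbb E_Ps)\le\varepsilon$. Grünbaum's inequality gives $P(s\ge\mathbb E_Ps)\ge1/e$. ∎

*Proof of necessity.* A constant scorer has $\mathrm{ROC}_s(\varepsilon)=0$ for every $\varepsilon<1$.

*Step 3: growth.* Let $P$ and $Q$ be translates of the Laplace distribution on $\mathbb R$. Placing them far apart provides the required halfspace for any $\alpha>0$.

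Suppose some nonconstant $s$ has finite risk. Subtract from $\ell_y$ its tangent at $v_1$, obtaining a function $\tilde\ell_y\ge0$ that is monotone on each side of $v_1$. For $v\ge v_1$ we have $\tilde\ell_y(v)\Pr(s\ge v)\le\mathbb E\tilde\ell_y(s)<\infty$ under the corresponding class, and similarly to the left of $v_1$. Both tails of $s$ are exponential, so
$$|\ell_y(v)|\le Ce^{C|v|}\qquad(v\in\mathbb R,\ y=\pm1). \tag{2}$$
Thus, if (2) fails, the constant $v_1$ minimises the risk and $\ell$ is not top-consistent.

If $\nu<\infty$ and (C3) fails, replace $Q$ by Student's distribution with $\nu$ degrees of freedom. Again every nonconstant scorer has infinite risk. We may therefore assume (2) and (C3), and suppose that one of (C1), (C2) and (C4) fails.

*Step 4: a pair on which the risk attains its minimum.* Put $\gamma=1-\beta$, and let $M$ be large. Give $(x_1,x_2)$ independent coordinates under both classes:

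- Under $Q$, $x_1$ is uniform on $[-M,0]$ and $x_2\sim\mathcal N(0,1)$.
- Under $P$, $x_1$ has density proportional to $e^{x}$ on $[-M,\log(1/\gamma)]$ and $x_2\sim\mathcal N(1,1)$.

Both classes are log-concave, and $Q\ll P$. The halfspace $H=\{x_1\ge0\}$ has $Q(H)=0$ and $P(H)\ge\beta$.

By (2), the risk is a finite convex function of the three coefficients of $s=\theta_1x_1+\theta_2x_2+c$. By monotone convergence, its recession function is
$$R(s)=\lim_{\lambda\to\infty}\frac{\mathbb L(\lambda s)}{\lambda}=\mathbb E_P[As_--as_+]+\mathbb E_Q[Bs_+-bs_-].$$
The minimum is attained if $R(s)>0$ for every $s\ne0$ (Rockafellar, 1970, Theorem 27.2). We check this in three exhaustive cases.

*Case $A=\infty$.* If $R(s)$ is finite, then $s\ge0$ on the support of $P$, and hence on that of $Q$. So $R(s)=-a\,\mathbb E_Ps+B\,\mathbb E_Qs$, with $\mathbb E_Qs>0$. This is positive when $a\le0$. When $a>0$, it is infinite by (1).

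*Case $A<\infty$ and $a\le0$.* By (1), $b\le0$. Hence $R(s)\ge A\,\mathbb E_Ps_-+B\,\mathbb E_Qs_+$, which is positive because $Q\ll P$.

*Case $A<\infty$ and $a>0$.* Here (C1) holds, and (1) gives $B=\infty$ and $b\le0$. If $R(s)$ is finite, then $s\le0$ on the support of $Q$, which forces $\theta_2=0$. If $\theta_1\le0$, then $s\le0$ on the support of $P$ as well, so $R(s)>0$. Otherwise, normalise $\theta_1=1$. Then $c\le0$, and
$$R(s)\ge A\,\mathbb E_P(x_1)_--a\,\mathbb E_P(x_1)_++|b|M/2.$$
As $M\to\infty$, the first two terms together converge to $A\gamma-a(\log(1/\gamma)-1+\gamma)$. This limit is positive if (C4) fails. If instead (C2) fails, then $b<0$ and the last term dominates. Either way, a large $M$ makes the bound positive.

*Step 5: the minimiser fails.* Suppose a minimiser has $\theta_2=0$ and $\theta_1\ne0$. Then $s$ has a density under both classes, so the partial losses are almost surely differentiable at $s$. By (2) and dominated convergence, every affine $z$ satisfies
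$$\mathbb E_P[\ell_1'(s)z]+\mathbb E_Q[\ell_{-1}'(s)z]=0.$$
Taking $z=x_2$ gives $\mathbb E_P\ell_1'(s)=0$. Taking $z=1$ then gives $\mathbb E_Q\ell_{-1}'(s)=0$. Finally, $z=s$ gives
$$\mathrm{Cov}_P(\ell_1'(s),s)+\mathrm{Cov}_Q(\ell_{-1}'(s),s)=0.$$
The derivatives are nondecreasing, so both covariances vanish. Each derivative is then almost surely constant, and hence zero, under its class.

Since $Q\ll P$, some $v$ has $\ell_1'(v)=\ell_{-1}'(v)=0$. The first equality requires $v\ge\sup V$, and the second requires $v\le\inf V$. This is a contradiction.

Thus every minimiser is constant or has $\theta_2\ne0$. In the latter case, $Q(s\ge t)>0$ for every $t$. In both cases, $\mathrm{ROC}_s(\varepsilon)\to0$ as $\varepsilon\to0$. The pair is admissible for every $\alpha$, so $\ell$ is not top-consistent. ∎

*Remark 1.* No convex proper loss is top-consistent at a recall below $1-1/e$. That recall is achieved precisely by the losses satisfying (C1)–(C3) whose $\ell_1$ is affine.

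*Remark 2.* Consider the expected fraction of positives ranked above all of $m$ independent negatives. This is the PTop measure (Agarwal, 2011) reported by Menon & Ong. On the pair in Step 4, it is at least $\beta$ for the scorer $x_1$ and every $m$. For the risk minimiser, it tends to zero as $m\to\infty$.

## 4. A weight function view

Theorem 3 constrains the weight and the link together. We now ask which weights can be completed by a suitable link.

### 4.1. An integral test for weights

**Corollary 4.** *Let $w>0$ be continuous on $(0,\infty)$, and put $W(r)=\int_1^rw$. Some convex proper loss with weight $w$ is $(\beta,\nu)$-top-consistent for some $\beta<1$ if and only if*
$$\liminf_{r\to\infty}\frac{W(r)}{\log r}>0\quad(\nu=\infty),\qquad\qquad\int_2^\infty\frac{dr}{W(r)^{\nu-1}}<\infty\quad(\nu<\infty). \tag{3}$$
*If (3) holds, the following loss is top-consistent at the optimal recall $1-1/e$:*
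$$\ell_1(v)=-v,\qquad\ell_{-1}(v)=\int_0^vW^{-1}(u)\,du, \tag{4}$$
*where $W^{-1}$ is extended by zero to the left of $W(0+)$.*

*Proof.* Suppose (C1) and (C2) hold. By (1), $\ell_{-1}'$ is unbounded on $V$. Since $\ell_{-1}$ is finite on $\mathbb R$, the interval $V$ is unbounded above. For $v\ge v_1$,
$$a(v-v_1)\le W(\rho(v))\le A(v-v_1),\qquad a\rho(v)\le\ell_{-1}'(v)\le A\rho(v).$$
So $W(\infty)=\infty$, and
$$aW^{-1}\big(a(v-v_1)\big)\le\ell_{-1}'(v)\le AW^{-1}\big(A(v-v_1)\big).$$
For $\nu=\infty$, (C3) is therefore equivalent to an exponential bound on $W^{-1}$, which is the first condition in (3). For finite $\nu$, it is equivalent to the finiteness of
$$\int_1^\infty W^{-1}(v)\,v^{-\nu}dv=\frac1{\nu-1}\int_0^\infty\max\{1,W(r)\}^{1-\nu}\,dr,$$
which is the second condition.

Conversely, (3) implies $W(\infty)=\infty$. The loss (4) then has weight $w$, satisfies (C1) and (C2) with $a=A=1$, and satisfies (C3) by the equivalence just proved. ∎

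The KLIEP weight $1/r$ has $W(r)=\log r$, exactly on the boundary for log-concave negatives. The $p$-classification weight is proportional to $r^{-1-1/(p+1)}$. It has bounded $W$ at infinity, and so fails for every finite $p$ and every convex link. The limit $p\to\infty$ noted by Menon & Ong is thus a change in kind.

For $\tau>0$, the power weight $r^{\tau-1}$ passes if and only if $\nu>1+1/\tau$. A heavier weight therefore buys tolerance to heavier-tailed negatives, at this exact exchange rate.

### 4.2. Existing and repaired losses

| Loss | $\ell_{-1}(v)$ | $\ell_1(v)$ | Top-consistent at some $\beta<1$? |
|---|---|---|---|
| Logistic | $\log(1+e^v)$ | $\log(1+e^{-v})$ | No: (C1) |
| Exponential, $p$-classification | $e^{pv}/p$ | $e^{-v}$ | No: (C1) |
| Square | $(1+v)^2$ | $(1-v)^2$ | No: (C1) |
| Square hinge | $(1+v)_+^2$ | $(1-v)_+^2$ | No: (C1) |
| KLIEP, $v>0$ | $v$ | $-\log v$ | No: (C1) |
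| Canonical LSIF, $v\ge0$ | $v-\sqrt{2v+1}$ | $-\sqrt{2v+1}$ | No: (C1) |
| LSIF, closed form or $v\ge0$ | $v^2/2$ | $-v$ | No: (C2) |
| Power$_2$, $v\ge0$ | $\frac{2\sqrt2}{3}v^{3/2}$ | $-v$ | No: (C2) |
| Log-linear KLIEP | $e^v$ | $-v$ | Iff $\nu=\infty$ |
| Rectified LSIF | $v_+^2/2$ | $-v$ | Iff $\nu>2$ |
| Rectified Power$_2$ | $\frac{2\sqrt2}{3}v_+^{3/2}$ | $-v$ | Iff $\nu>3/2$ |

*Table 1: Consequences of Theorem 3. When the last three losses are top-consistent, they are so at recall $1-1/e$.*

The canonical link always fails, whatever the weight. It makes $\ell_{-1}'\le1$ on $V$, which is incompatible with (C1) by (1).

For LSIF, what matters is the treatment of negative scores. They must be neither forbidden nor penalised on negative instances. Truncating the fitted scores afterwards does not help, since it cannot raise the ROC curve.

*Remark 3.* For rectified LSIF on $\mathcal C_\infty$, a rate follows from the classical tail comparison of Pinelis (1998) and Bentkus (2004). By homogeneity, a minimiser $s$ also minimises $\mathbb E_Qs_+^2/(\mathbb E_Ps)^2$ among scorers with $\mathbb E_Ps>0$. This ratio bounds $Q(s\ge\mathbb E_Ps)$ by Markov's inequality.

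Suppose $Q(z\ge0)=\alpha\in(0,1)$ and $P(z\ge0)\ge1-1/e$. Then $\mathbb E_Pz\ge0$ by Lemma 1, and $Q(z\ge y)\le\alpha e^{-hy}$ for some $h>0$ and all $y$. The scorer $z+2/h$ has ratio at most $e^2\alpha/2$. Hence $\mathrm{ROC}_s(e^2\alpha/2)\ge1/e$.

## 5. The price of a closed form

Rectifying LSIF destroys its closed form. We now show that no rule based on finitely many moments can avoid a floor on the false positive rate, and we determine the order of that floor.

### 5.1. LSIF can fail on separable classes

With an intercept, the closed-form LSIF scorer has direction $\Sigma_Q^{-1}(\mu_P-\mu_Q)$, where $\mu$ and $\Sigma$ denote means and covariances.

Let $Q$ be the law of $(-E_1,E_2)$ for independent standard exponentials $E_1,E_2$. Let $P$ be uniform on $(0,0.05)\times(2,2.05)$. The line $x_1=0$ separates these log-concave classes. LSIF nevertheless ranks by $x_1+x_2$. The fraction of negatives ranked above *every* positive is
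$$\Pr(E_2-E_1\ge2.1)=e^{-2.1}/2>0.06.$$

One might hope to lower this floor quickly by storing higher moments. To limit that hope, we tilt the edge of a log-concave density without changing its moments.

### 5.2. A localised reproducing kernel

**Lemma 5.** *There is an absolute constant $C$ such that, for every $k\ge2$, some $g\in C^2(\mathbb R)$ vanishes on $(-\infty,0]$ and satisfies*
$$\int_0^\infty\pi(x)e^{-x}g(x)\,dx=\pi(0)\quad\text{for every polynomial $\pi$ of degree at most $k$,}$$
$$|g^{(l)}(x)|\le Ck^{1+l}(1+k|x|)^{-3}\qquad(l=0,1,2).$$

Such kernels are close in spirit to the localised Laguerre kernels of Kerkyacharian et al. (2009). Appendix A gives a direct construction.

### 5.3. Moments of degree $k$ give a false positive rate of order $1/k$

**Theorem 6.** *There are absolute constants $c,C>0$ such that the following hold for every $k\ge2$.*

*(a) There are log-concave densities $P,Q^+,Q^-$ on $\mathbb R^2$ such that $P$ has compact support, each of $Q^\pm$ is linearly separable from $P$, and $Q^+$ and $Q^-$ have the same moments of degree at most $k$. Moreover, every affine scorer $s$ satisfies*
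$$\max_\pm\;Q^\pm\Big(s\ge\max_{\operatorname{supp}P}s\Big)\ge c/k.$$

*(b) There is a convex polynomial $\psi$ of degree at most $k$ with the following property. Let $(P,Q)\in\mathcal C_\infty$, in any dimension, and suppose some halfspace has $Q(H)=0$ and $P(H)\ge1-1/e$. Then*
$$\min_s\ \mathbb E_Q[\psi(-s)]\quad\text{subject to}\quad\mathbb E_Ps=0 \tag{5}$$
*has a solution, and every solution satisfies $Q(s\ge0)\le C/k$ and $P(s\ge0)\ge1/e$.*

Part (a) applies to any rule that outputs an affine scorer from $P$ and the moments of $Q$ of degree at most $k$, regardless of its computational cost. Program (5) is convex, and uses only those moments and the mean of $P$.

*Proof of (a).* Let $\delta=c_0/k$, where $c_0\le1/2$ is a small absolute constant chosen below. For $x\ge-1/k$, put
$$f(x)=2-\frac1{2+kx},\qquad\omega(x)=(2+kx)^{-3}\le1.$$
Then $1\le f\le2$, $|f'|\le k$ and $f''=-2k^2\omega$. For $0\le t\le2\delta$, define
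$$h(x,t)=\int_{-t}^0f(u)\,g(x-u)\,du,$$
with $g$ from Lemma 5. This vanishes for $x\le-t$.

*Matching moments.* For a polynomial $\pi$ of degree at most $k$, Lemma 5 applied to translates of $\pi$ gives
$$\int\pi(x)e^{-x}h(x,t)\,dx=\int_{-t}^0\pi(u)e^{-u}f(u)\,du.$$
Consequently,
$$\int_{-t}^\infty\pi(x)e^{-x}\big(f(x)-h(x,t)\big)\,dx=\int_0^\infty\pi(x)e^{-x}f(x)\,dx, \tag{6}$$
which does not depend on $t$.

Define the convex sets $S^\pm=\{(x,y):|y|\le1,\ x\ge-\delta(1\pm y)\}$. On $S^\pm$, put
$$D^\pm(x,y)=f(x)-h\big(x,\delta(1\pm y)\big),\qquad q^\pm(x,y)=Z^{-1}e^{-x-y^2}D^\pm(x,y),$$
and let $q^\pm=0$ elsewhere. By (6), both functions integrate to one with the same normaliser $Z\le4$, and their moments of degree at most $k$ agree.

*Log-concavity.* For $x\ge-t$ and $u\in[-t,0]$, we have $1+k|x-u|\ge(2+kx)/2$. Also $\partial_th=f(-t)g(x+t)$. Lemma 5 therefore gives an absolute constant $C_1$ with
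$$|h|\le C_1c_0,\qquad|\partial_x^2h|\le C_1c_0k^2\omega,\qquad\delta|\partial_x\partial_th|\le C_1c_0k\omega,\qquad\delta^2|\partial_t^2h|\le C_1c_0^2.$$
Choose $c_0$ so that $C_1c_0\le1/2$. Writing $D=D^\pm$, we obtain
$$D\ge\tfrac12,\qquad D_{xx}\le-k^2\omega,\qquad D_{yy}-1\le-\tfrac12,\qquad D_{xy}^2\le\tfrac14k^2\omega.$$
Hence $\nabla^2D-\operatorname{diag}(0,1)\preceq0$, and
$$\nabla^2\log q^\pm\preceq\frac{\nabla^2D}{D}-\operatorname{diag}(0,2)\preceq\frac{\nabla^2D-\operatorname{diag}(0,1)}{D}\preceq0.$$
So $q^\pm$ are log-concave densities. They are at least $1/(8e)$ on $S^\pm\cap\{x\le0\}$.

*The positive class.* Put $\eta=\delta/32$, and let $P$ be uniform on the disc of radius $\eta$ centred at $(-\delta-3\eta,0)$. On this disc, $x+\delta\pm\delta y\le-2\eta+\delta\eta<0$. It is therefore separated from each $S^\pm$ by a line.

Let $x^*$ maximise $s$ over the disc, and put $H=\{s\ge s(x^*)\}$. The point $x^*$ is within $\delta/8$ of $(-\delta,0)$. Consider the rectangle
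$$U=\{|x+\delta|\le\delta/4,\ 0.6\le y\le0.9\}\subset S^+\cap\{x\le0\}.$$
Its reflection through $x^*$ lies in $\{|x+\delta|\le\delta/2,\ -1\le y\le-1/2\}$, which is contained in $S^-\cap\{x\le0\}$. Since $s$ is affine, $H$ contains each point of $U$ or its reflection. Thus
$$Q^+(H)+Q^-(H)\ge\frac{\operatorname{area}(U)}{8e}=\frac{0.15\,c_0}{8e\,k}.\qquad∎$$

*Proof of (b).* We use a Jackson-type kernel. Put $n=\lfloor(k+2)/4\rfloor$, $L=32n$ and $m=\log2$. With $\mathsf T_n$ the Chebyshev polynomial, define
$$G(u)=\frac{L\big(1-\mathsf T_n(1-2u/L)\big)}{2n^2u},\qquad\psi(x)=\int_m^x(x-u)\,G(u)^4\,du.$$
The polynomial $\psi$ has degree $4n-2\le k$. It is convex, has minimum $\psi(m)=0$, and tends to infinity in both directions. Since $Q$ has a density, (5) attains its minimum.

For $u=L\sin^2\vartheta$ we have $G(u)=\sin^2(n\vartheta)/(n\sin\vartheta)^2$. Hence
$$0\le G(u)\le\min\{1,32/(nu)\}\ \text{ on }[0,L],\qquad G(u)\ge4/\pi^2\ \text{ on }[0,m/n].$$
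For $u\ge L$, the bound $|\mathsf T_n(y)|\le(2|y|)^n$ for $|y|\ge1$ gives $G(u)^4\le(4u/L)^{4n}\le e^{u/2}$. It follows that, for absolute constants $c_2,C_2>0$,
$$\psi(0)=\int_0^muG^4\,du\ge\frac{c_2}{n^2},\qquad\int_0^\infty\psi(x)e^{-x}dx\le\int_0^m\frac{u^2}2G^4\,du+\int_m^\infty G^4e^{-u}\,du\le\frac{C_2}{n^3}. \tag{7}$$

Write $H=\{z\ge0\}$. Lemma 1 gives $\mathbb E_Pz\ge0$. So $X=\mathbb E_Pz-z$ is positive $Q$-almost surely, and has mean zero under $P$. Rescale it to have median $m$ under $Q$.

The tail $T(x)=Q(X\ge x)$ is log-concave and agrees with $e^{-x}$ at $0$ and at $m$. Thus $T\ge e^{-x}$ on $[0,m]$ and $T\le e^{-x}$ on $[m,\infty)$. Therefore
$$\mathbb E_Q\psi(X)=\int_0^m(-\psi')(1-T)\,dx+\int_m^\infty\psi'\,T\,dx\le\int_0^\infty\psi(x)e^{-x}dx.$$

The scorer $-X$ is feasible for (5). For any solution $s$, we have $\psi(-s)\ge\psi(0)$ on $\{s\ge0\}$. By (7),
$$Q(s\ge0)\le\frac{\mathbb E_Q\psi(-s)}{\psi(0)}\le\frac{C_2}{c_2\,n}\le\frac Ck.$$
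Grünbaum's inequality gives $P(s\ge0)\ge1/e$. ∎

*Remark 4.* For $k=2$ we have $\psi(x)=(x-m)^2/2$, and (5) returns the same ranking as closed-form LSIF. LSIF is thus the first member of a rate-optimal hierarchy. Guaranteeing a false positive rate $\varepsilon$ from moments requires degree $\Theta(1/\varepsilon)$.

## 6. Conclusion

For affine scorers on the classes studied here, a heavy weight on large ratios is necessary for ranking the best with a convex proper loss, and Corollary 4 says exactly how heavy. It is not sufficient. The loss on positives must be asymptotically linear, and negative instances must be free to receive very low scores. A closed form based on moments is incompatible with a vanishing false positive rate, at a cost of order $1/k$.

These are worst-case statements about unregularised population risks, and they do not contradict the empirical gains reported by Menon & Ong. Finite-sample versions remain open, as does the exact relation between $\varepsilon$ and $\alpha$ for a general top-consistent loss.

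## A. Proof of Lemma 5

Throughout, $C$ denotes an absolute constant that may change between occurrences. Define
$$J(z)=\Big(\frac{z-1}{z+1}\Big)^{k+1}\Big(\frac z{z+k}\Big)^6,\qquad\Phi(z)=(1-J(z))^4.$$
The real rational function $\Phi$ has poles only at $-1$ and $-k$, and is $O(|z|^{-4})$ at infinity. It is therefore the Laplace transform of a real $C^2$ function $g$ that vanishes on $(-\infty,0]$, namely
$$g(x)=\frac1{2\pi}\int_{\mathbb R}e^{i\xi x}\,\Phi(i\xi)\,d\xi.$$
Near $z=1$ we have $\Phi(z)=1+O((z-1)^{k+1})$. Hence
$$\int_0^\infty x^je^{-x}g(x)\,dx=(-1)^j\Phi^{(j)}(1)$$
equals one for $j=0$ and zero for $1\le j\le k$. This is the reproducing property.

For the pointwise bounds, we first show that
$$|\Phi^{(j)}(i\xi)|\le Ck^{-j}(1+|\xi|/k)^{-4}\qquad(0\le j\le3). \tag{8}$$

*The range $|\xi|\le4k$.* Put $r=1+|\xi|\le5k$. Consider the disc centred at $i\xi$ with radius $\sigma=r^2/(100k)\le\min\{r/20,\,k/4\}$. On this disc,
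$$|z+1|\ge r/2,\qquad|z|\le2r,\qquad|z+k|\ge3k/4,$$
and
$$\Big|\frac{z-1}{z+1}\Big|^2=1-\frac{4\operatorname{Re}z}{|z+1|^2}\le1+\frac{0.16}k.$$
So $|J|\le C(r/k)^6$ on the disc. For $j\le3$, Cauchy's estimate gives
$$|J^{(j)}(i\xi)|\le C(r/k)^6\sigma^{-j}\le Ck^{-j}(r/k)^{6-2j}\le Ck^{-j}.$$
The product rule yields (8) in this range.

*The range $|\xi|\ge4k$.* For $|z|\ge2k$, write $J=e^\zeta$ with
$$\zeta=(k+1)\big[\log(1-1/z)-\log(1+1/z)\big]-6\log(1+k/z).$$
Then $|\zeta|\le20k/|z|\le10$, so $|\Phi(z)|\le C(k/|z|)^4$. Cauchy's estimate on the disc of radius $|\xi|/2$ about $i\xi$ yields (8).

Finally, for $l\le2$, (8) implies
$$\int|\xi^l\Phi(i\xi)|\,d\xi\le Ck^{l+1},\qquad\int\Big|\frac{d^3}{d\xi^3}\big(\xi^l\Phi(i\xi)\big)\Big|\,d\xi\le Ck^{l-2}.$$
The first bound gives $|g^{(l)}(x)|\le Ck^{l+1}$. The second, after three integrations by parts, gives $|x|^3|g^{(l)}(x)|\le Ck^{l-2}$. Together they prove the lemma. ∎
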